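# On the Complexity of the Height-Limited Alphabetic Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of computing an optimal alphabetic tree with $n$ weighted leaves and height at most $L$. The best known runtime, obtained by Larmore and Przytycka in 1994, is $O(nL\log n)$, which is more than quadratic for large $L$.

We give a deterministic algorithm with runtime $O(n^{3/2}\log^3 n)$ for every $L$, where additions, subtractions and comparisons of weights have unit cost. If the Orthogonal Vectors Hypothesis holds in this model, then the exponent $3/2$ is optimal, and so is the exponent of the bound $nL$ for $L=n^\alpha$ with $0<\alpha\le 1/2$. The hard instances have exponentially large weights. They use the height limit to simulate an individual convex cost function at each of many leaves.

We also show, under the ordinary Orthogonal Vectors Hypothesis, that alphabetic trees with nondecreasing convex cost functions cannot be optimized in time $O(n^{2-\varepsilon})$, even if every function has at most two linear pieces and polynomially bounded integer coefficients.

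## 1 Introduction

An alphabetic tree for the leaves $\ell_1,\dots,\ell_n$ is a binary tree in which every internal node has two children and the leaves appear in the given order. Such trees describe order-preserving codes and search strategies. In the classical problem, leaf $\ell_i$ has a weight $w_i$ and is charged $w_id_i$, where $d_i$ is its depth. Fujiwara and Jacobs [FJ14] asked how the difficulty of the problem depends on the way depth is charged.

> **General Cost Alphabetic Tree Problem, GAT.** Given functions $f_1,\dots,f_n$, find an alphabetic tree minimizing $\sum_i f_i(d_i)$.

One of the oldest nonlinear cases combines good average search time with a worst-case guarantee. Its cost functions are linear up to a common depth and infinite beyond it.

> **Height-Limited Alphabetic Tree Problem, HAT.** Given weights $w_1,\dots,w_n\ge0$ and an integer $L$ with $\log n\le L<n$, find an alphabetic tree minimizing $\sum_i w_id_i$ subject to $d_i\le L$ for all $i$.

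Logarithms are binary. Unless stated otherwise, we work in the *unit-cost model*: a word RAM that can also add, subtract and compare real numbers in constant time.

### Related Work

Without a height limit, the problem is solved in time $O(n\log n)$ by the algorithm of Hu and Tucker [HT71]. Garey [Gar74] gave a polynomial algorithm for HAT. Itai [Ita76] and Wessner [Wes76] obtained runtime $O(n^2L)$, and Larmore and Przytycka [LP94] reduced this to $O(nL\log n)$ with their alphabetic package-merge algorithm. We know of no later improvement. For a survey, see [BDV25].

The version without the order constraint, length-limited Huffman coding, has seen more progress. Larmore and Hirschberg [LH90] solved it in time $O(nL)$, Schieber [Sch98] in time $n^{1+o(1)}$, and Chi and Lian [CL26] recently in time $O(n\log n)$.

For GAT, Fujiwara and Jacobs [FJ14] give runtime $O(n^4)$ in general and $O(n^3)$ for nondecreasing convex functions. The method of [LP94] handles the latter class in time $O(n^2\log n)$, as we recall in Section 2.

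### Our Results

In Section 3 we show that HAT can be solved in time $O(n^{3/2}\log^3n)$. The algorithm first solves a coarse problem with $O(\sqrt n)$ variables. We prove that its solution predicts the depth of every leaf in some optimal tree up to an error of $O(\sqrt n\log^2n)$. An exact solution is then found by a version of package-merge that visits only the predicted levels. That version is developed in Section 2.

Section 4 contains two lower bounds. If the Orthogonal Vectors Hypothesis holds in the unit-cost model, then HAT with $L\le n^\alpha$, $0<\alpha\le1/2$, cannot be solved in time $O(n^{1+\alpha-\varepsilon})$. Under this hypothesis, the optimal exponent for $L\le n^\alpha$ is therefore
$$1+\min\{\alpha,1/2\}\qquad\text{for every }0<\alpha\le1 .$$
In particular, a height limit then separates alphabetic trees from Huffman trees by a polynomial factor. The lower bound also holds on the word RAM, under the ordinary hypothesis, if weights are written as sums of two floating-point numbers.

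The other lower bound is for the word RAM and uses only the ordinary hypothesis. It rules out time $O(n^{2-\varepsilon})$ for nondecreasing convex GAT, even when the whole input occupies $O(n)$ words.

Our results on HAT concern runtimes that do not depend on the magnitude of the weights. For positive integer weights with sum $W$, an unrestricted optimal tree has height $O(\log W)$ (see e.g. [DGS24]). The earlier algorithms are thus already near-linear for polynomially bounded weights, and a lower bound like ours must use large numbers.

## 2 Package-Merge with Depth Windows

We first recall the algorithm of [LP94]. We need it for weights that depend on the level, and we include a short correctness proof. We then show how to restrict it to a window of levels for each leaf.

### The Pairing Rule

A *line* is a sequence of items with weights in $(0,\infty]$, some of which are called *walls*. We assume that different sets of finite items have different total weights. Two items are *compatible* if no wall lies strictly between them. The pairing rule of Hu and Tucker repeatedly deletes the lightest compatible pair, as long as there is one of finite weight. With mergeable heaps, it takes time $O(N\log N)$ on $N$ items [Knu98, Section 6.2.2].

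Given a set $S$ of items, the walls outside $S$ cut the line into *sections*. We call $S$ *even* if each section contains an even number of its members.

**Lemma 1.** *The first $k$ pairs form the lightest even set of $2k$ items. If fewer than $k$ pairs are formed, no such set has finite weight. The pairs are formed in order of increasing weight.*

*Proof.* By pairing consecutive members, we see that the even sets are exactly the disjoint unions of compatible pairs. Let $\{a,b\}$ be the first pair, and let $S$ be the lightest even set of size $2k>0$, of finite weight. If $S$ contains neither $a$ nor $b$, replace one of its pairs by $\{a,b\}$. If it contains only one of them, replace the partner of that item by the other. Both changes decrease the weight, so $a,b\in S$.

A set containing $a$ and $b$ is even if and only if its other members form an even set after $a,b$ are deleted from the line. The first two claims follow by induction. Finally, the union of the first two pairs is even, so it splits into two pairs that were compatible initially. Hence the second pair is no lighter than the first, and the same argument applies to every later step. □

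### Algorithm for Convex Costs

Let the depth be limited to $L$. Suppose that the *increments* $a_{i,l}=f_i(l)-f_i(l-1)\in[0,\infty]$ are nondecreasing in $l$, where infinite costs correspond to infinite increments.

To break ties, we give the finite increments distinct integer ranks. Zero increments come first, and within each of the two classes we order by leaf and then by level. We add $\epsilon2^r$ to the increment of rank $r$, for infinitesimal $\epsilon$. The increments remain nondecreasing, and disjoint sets of them are compared by their original weight and then by their largest rank. This costs constant time per operation.

The algorithm applies the pairing rule to lines $L,L-1,\dots,1$. Line $l$ consists of the walls $a_{1,l},\dots,a_{n,l}$ and of the *packages* produced on line $l+1$, which are not walls. Every deleted pair becomes a package of the same total weight. The package is placed in the gap between consecutive leaves that contains its left member or, if that member is a wall, directly follows it.

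For an interval $I$ of leaves, let $F_l(I,k)$ be the least cost of an ordered forest on $I$ with $k$ internal nodes and roots at depth $l-1$. Only increments of level at least $l$ are counted.

**Lemma 2.** *If the algorithm is run on $I$ alone, the first $k$ packages produced on line $l$ have total weight $F_l(I,k)$. If there are fewer than $k$, then $F_l(I,k)=\infty$.*

*Proof.* We begin with a locality property. Let $R$ be a possibly empty subinterval of $I$, and let $y$ be the least level-$l$ increment of a neighbor of $R$ in $I$, or $\infty$ if there is no neighbor. On all lines beyond $l$, the neighbors stay in place until every pair lighter than $y$ has been formed. By induction over these lines, the packages lighter than $y$ that lie between the neighbors are exactly those produced by a run on $R$ alone.

We now use downward induction on $l$, the case $l=L+1$ being trivial. Deleting the roots of the nontrivial trees shows that $F_l(I,k)$ is the minimum of
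$$\sum_R\Big(F_{l+1}(R,k_R)+\sum_{i\in R}a_{i,l}\Big)\tag{1}$$
over all families of disjoint intervals $R$ with numbers $k_R$ such that each $|R|+k_R$ is even and $\sum_R(|R|+k_R)=2k$. By Lemma 1, it suffices to show that this is the least weight of an even set of size $2k$ on line $l$.

Take an optimal family of finite cost, with adjacent intervals joined. Each of the first $k_R$ packages of $R$ is lighter than the walls neighboring $R$. Otherwise we could add such a neighbor to $R$ and decrease $k_R$ by one, reducing (1). By locality, these packages occur on line $l$. Together with the walls in the intervals, they form an even set of weight (1).

Conversely, take a lightest even set of finite weight. Each of its packages is lighter than the walls bounding its section, since exchanging it for such a wall keeps the set even. Suppose that the set contains, in some section, the walls of $R$ and $k_R$ packages. By locality and induction, these packages weigh at least $F_{l+1}(R,k_R)$. The weight of the set is therefore at least the minimum of (1). □

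Because of the perturbation, equal weights mean equal sets of increments. The $n-1$ packages produced on line 1 thus consist of exactly the increments paid by an optimal tree. This gives its depths in time $O(nL\log n)$, and a tree is recovered from its depths in linear time.

### Depth Windows

**Lemma 3.** *Let the leaves of a HAT instance with positive weights be divided into $J$ intervals. Suppose that each interval is given an integer window $[\alpha,\beta]\subseteq[0,L]$ with $\beta-\alpha\le\omega$, and that some optimal tree has all depths in their windows. Then an optimal tree can be computed in time $O(n(\omega+J)\log n)$.*

*Proof.* Write $[\alpha_i,\beta_i]$ for the window of $\ell_i$. Let $a_{i,l}$ be $0$ for $l\le\alpha_i$, be $w_i$ for $\alpha_i<l\le\beta_i$, and be $\infty$ otherwise. An optimal tree for these increments satisfies
$$\sum_iw_i\max\{d_i,\alpha_i\}\le\mathrm{OPT}\le\sum_iw_id_i .$$
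It is therefore optimal for HAT and has $d_i\ge\alpha_i$. So we only need to know which positive increments it pays.

Call an item *null* if its unperturbed weight is zero. The null walls of a line form at most $J$ maximal blocks, and all null packages lie inside these blocks. The pairing rule first combines the null items of each block, leaving at most one. We perform this phase by counting, in time $O(J)$.

No two null items are compatible after this phase, by Lemma 1. A pair reaching across a leftover null item would always be heavier than some compatible pair containing a leftover. Hence it does not matter where in its block a leftover lies, or whether it is a wall. The ranks of leftovers increase from left to right, and they never supply the largest rank of a positive package. The counts are thus all that we need to know about null items.

We also represent each run of infinite walls by a single wall. If line $l$ has $A_l$ finite positive walls, the number $N_l$ of stored items satisfies $N_l\le A_l+N_{l+1}/2+O(J)$. Thus $\sum_lN_l=O(n\omega+LJ)$. Unpacking the positive packages of line 1 gives the depths. □

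## 3 A Subquadratic Algorithm for HAT

**Theorem 1.** *In the unit-cost model, HAT can be solved deterministically in time $O(n^{3/2}\log^3n)$.*

By Lemma 3, it remains to find short windows. We replace $w_i$ by $w_i+i\epsilon'$ for an infinitesimal $\epsilon'$, so that the weights are positive and distinct. Put $\nu=\lceil\log n\rceil$ and $s=\lceil\sqrt n\,\rceil$.

As in [FJ14], we place the leaves in a fixed infinite binary tree. We identify its nodes of depth $d$ with the dyadic intervals $[k2^{-d},(k+1)2^{-d})\subseteq[0,1)$. A *packing* assigns disjoint dyadic intervals to the leaves, in order. Trees are the packings that cover $[0,1)$. Any other packing can be contracted to a tree in which no leaf is deeper and some leaf is higher. Hence every optimal packing is a tree. The *region* of a set of leaves is the union of their intervals, and $\operatorname{len}$ denotes its length.

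### Valleys

A *valley* is a nonempty interval of leaves that are all lighter than each neighbor of the interval. Valleys are a familiar tool for the unrestricted problem [LP98]. The following lemma needs only positive weights, and it also holds without a height limit.

**Lemma 4.** *Let $V$ be a valley, and let $m$ be the least depth of a leaf of $V$ in an optimal tree. Then the neighbors of $V$ have depth at most $m+1$, and both ends of the region of $V$ are multiples of $2^{-m}$.*

*Proof.* By symmetry we consider the left neighbor $p$. If it does not exist or has depth at most $m$, there is nothing to prove. Otherwise let $v$ be the node of depth $m+1$ containing $p$, and let $u$ be the leftmost leaf of $V$ of depth $m$. The space between $v$ and $u$ is tiled by nodes of depth $m+1$.

Shrink $u$ to its right half, and shift those nodes right by $2^{-m-1}$. This respects the height limit and frees a slot of depth $m+1$ directly after $v$. If $v$ is internal, move its two subtrees into its own slot and the free slot. If $v=p$ is a left child, give both slots to $p$. In either case $p$ rises and only the lighter leaf $u$ sinks, contradicting optimality. So $p$ is a right child of depth $m+1$, which proves both claims. □

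It follows that reflecting the region of a valley maps the intervals of its leaves to dyadic intervals. The reversed interval is again a valley, so the argument works in both directions: *reversing a valley does not change the set of optimal assignments of depths to leaves.*

Write a valley as $V=V'\,b\,V''$, where $b$ is its heaviest leaf. The parts $V'$ and $V''$ are valleys or empty, and three reversals interchange them. Using the Cartesian tree of the weights [Vui80], we rearrange the input in linear time so that $|V'|\ge|V''|$ for every valley. It suffices to find optimal depths for this rearranged instance.

### The Skeleton

We define a rooted tree of valleys, the *skeleton*. Its root is the set of all leaves. A node $V=V'\,b\,V''$ is of one of three types.

- If $|V|\le s$, it is a *tip* and has no children.
- If $|V''|\ge s$, it is a *fork* with children $V'$ and $V''$.
- Otherwise it is a *stem*. Its only child is the smallest valley $U$ that is a prefix of $V$ and satisfies $|V\setminus U|\le s$. Note that $V'$ is a candidate.

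A node *owns* those of its leaves that lie in none of its children. They form an interval of at most $s$ leaves. There are fewer than $n/s$ forks, and one more tip than forks. Two consecutive stems together own more than $s$ leaves. Hence the skeleton has $J=O(\sqrt n)$ nodes.

For an optimal tree $T$, let $m(V)$ be the least depth in $V$, and let $z(V)=-\log\operatorname{len}(V)$. Then $z$ is nondecreasing from the root downwards, and
$$z(V)\le m(V)\le\min\{L,\ z(V)+\nu\}.$$
Put $\Lambda=2s+2\nu+1$.

**Lemma 5.** *If $U$ is a child of a fork $V$, then $z(U)\le z(V)+\nu+1$. The leaves owned by any node $V$ have depths between $z(V)$ and $z(V)+\Lambda-1$.*

*Proof.* In a fork, either $b$ has depth $m(V)$, or it is the neighbor of a child containing a leaf of that depth. So $b$ has depth at most $m(V)+1$ by Lemma 4. Both children therefore begin and end at multiples of $2^{-m(V)-1}$, which proves both claims for forks.

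A tip is a union of subtrees rooted at depth $m(V)$, each having at most $s$ leaves.

Let $V$ be a stem with child $U$. The nodes of $T$ of depths $m(V),\dots,\lfloor z(U)\rfloor$ that start at the left end of $V$ contain distinct prefixes of $V$, all including $U$. There are at most $s+1$ such prefixes, so $z(U)<m(V)+s+1$. The region of $V\setminus U$ begins and ends at multiples of $2^{-m(U)}$. Its leaves thus have depth at most $m(U)+s-1\le z(V)+2s+2\nu$. □

### The Coarse Problem

Let $V$ be a stem with child $U$ and $t$ owned leaves. For $0\le j\le t$, *prefix $j$* consists of $U$ and the first $j$ owned leaves, and $W(j)$ is its weight. Let $C(i,j)$ be the cost of an optimal unrestricted tree on the owned leaves $i+1,\dots,j$.

A *path* is an increasing sequence of numbers in $\{0,\dots,t\}$. A link from $i$ to $j$ costs
$$c(i,j)=W(j)+C(i,j).$$
A path from $i$ to $j$ with $k$ links describes a tree on prefix $j$. Prefix $i$ is a subtree at depth $k$ of the leftmost branch, and optimal trees hang off that branch. The cost of the path is the cost of this tree with prefix $i$ contracted to a leaf.

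Yao [Yao80] showed that $C(i,j)+C(i',j')\le C(i,j')+C(i',j)$ for $i\le i'<j\le j'$. The same inequality follows for $c$. Thus, if a link of one path is nested in a link of another, interchanging the continuations of the paths at these links does not increase their total cost. The next lemma is a form of the standard path-swapping argument, see [AST94].

**Lemma 6.** *Let $(p_0,\dots,p_k)$ and $(q_0,\dots,q_l)$ be paths with $p_0\le q_0$, $q_l\le p_k$ and $l>k$. They can be replaced by paths with the same respective endpoints, with $k+1$ and $l-1$ links, and with no greater total cost.*

*Proof.* Let $i$ be least with $q_{i+1}\le p_{i+1}$, and let $j$ be least with $q_{j+2}\le p_{j+1}$. Both exist, and $i\le j<k$. Minimality gives $p_i\le q_i$ and $p_j\le q_{j+1}$. First interchange at $(p_i,p_{i+1})$ and $(q_i,q_{i+1})$. Then interchange at $(q_{j+1},q_{j+2})$ and the link of the other path ending in $p_{j+1}$. The first path becomes $(p_0,\dots,p_i,q_{i+1},\dots,q_{j+1},p_{j+1},\dots,p_k)$, which has $k+1$ links. □

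The *coarse problem* asks for one path from $0$ to $t$ in each stem. Let $\Delta(V)$ be the number of links chosen in stem $V$. For any node $V$, let $y(V)$ be the sum of $\Delta$ over the stems that are proper ancestors of $V$. We require $y(V)\le L$ for all $V$ and minimize the total cost of the paths. We may assume $L\ge J$, since otherwise Section 2 already proves Theorem 1. The coarse problem is then feasible.

It can be solved in time $O(n^{3/2}\log n)$. In each stem, Knuth's algorithm [Knu71] gives all values $C(i,j)$ in time $O(s^2)$. At most $s$ rounds of monotone matrix search then give, in time $O(s^2\log s)$, the least cost $e_V(\Delta)$ for every number $\Delta$ of links. By Lemma 6, $e_V$ is convex.

Let $E_V(h)$, $0\le h\le L$, be the optimum in the part of the skeleton rooted at $V$, with $h$ in place of $L$. It is zero at a tip and the sum of the children's functions at a fork. At a stem it is $\min_\Delta\{e_V(\Delta)+E_U(h-\Delta)\}$. Both operations preserve convexity, and the second amounts to merging two sorted lists of differences. Each node therefore takes time $O(n)$.

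From now on we fix an optimal coarse solution. For consecutive vertices $i<j<k$ of one of its paths, we have $C(i,k)\le C(i,j)+C(j,k)+W(k)-W(i)$. Deleting $j$ thus increases the cost by at most $W(k)-W(i)-W(j)$, and it preserves feasibility. Consequently,
$$W(k)\ge2W(i),\quad\text{and deleting } j \text{ costs at most } W(k).\tag{2}$$

### Exchanges

Let $T$ be an optimal tree, and let $V$ be a stem with child $U$. A *lowering* at $V$ consists of two changes:

- $V$ is repacked inside its region, in such a way that the packing of $U$ is scaled by $1/2$ about its left end;
- the coarse path of $V$ is replaced by one having one link fewer.

We require that the sum of the two costs does not increase, and that the leaves owned by $V$ get depth at most $z(V)+\Lambda$. A *raising* is defined likewise, with scale factor $2$ and one link more. The height limit is ignored in these definitions. Put $K=8\nu+10$ and $\gamma=K(\nu+1)+1$.

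**Lemma 7.** *Let $\delta=z(U)-z(V)$ and $\Delta=\Delta(V)$.*

*(a) If $\delta\ge\Delta+\gamma$, there is a raising at $V$. It takes place inside one node of depth $m(V)$ and moves a subtree containing $U$ as a whole.*

*(b) If $\Delta\ge\delta+\gamma$, there is a lowering at $V$.*

*(c) If $\Delta\ge K(\delta+1)$, there is a lowering at $V$ in which no leaf sinks by more than one level.*

*Proof.* Write $m=m(V)$, and write $\operatorname{len}(j)$ for the length of prefix $j$ in $T$. Call the coarse path *crowded* if it has consecutive vertices $j_0<\dots<j_K$ with $\operatorname{len}(j_K)\le2\operatorname{len}(j_0)$. We first show that a crowded path gives a lowering as in (c).

By (2), $W$ grows by a factor of at least $2n$ over any $\kappa=2\nu+2$ links. Note that $K=2+4\kappa$. For $r=1,\dots,4$, the heaviest leaf of prefix $j_{2+r\kappa}$ weighs at least $2W(j_{2+(r-1)\kappa})$, and hence lies outside prefix $j_{2+(r-1)\kappa}$. These four distinct leaves have total length at most $\operatorname{len}(j_0)$. So one of them, $b$, has weight at least $2W(j_2)$ and length at most $\operatorname{len}(j_0)/4$.

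The leaves of $V$ before $b$ form a valley. By Lemma 4, each of them has length at most $2\operatorname{len}(b)$. Scale prefix $j_0$ by $1/2$. Its intervals stay dyadic because its left end is a multiple of $2^{-m}$. Next shift the leaves between this prefix and $b$ to the left by $2\operatorname{len}(b)$, which also keeps them dyadic. Now $b$ has three consecutive slots of its own length, so it can rise by one level. The cost of the packing changes by at most $W(j_0)-2W(j_2)\le-W(j_2)$. By (2), this pays for deleting $j_1$.

(c) The lengths of the prefixes are covered by $\lfloor\delta\rfloor+1$ ranges of the form $[x,2x]$. The path has more than $K(\delta+1)$ vertices, so it is crowded.

For the other parts, observe that if $z(U)\ge m$, the nodes of $T$ of depths $\lfloor z(U)\rfloor,\dots,m$ at the left end of $V$ define a path $P=(p_0,\dots,p_k)$. Here $\delta-\nu-1\le k\le\delta$. The corresponding part of $T$ costs at least as much as $P$. We may rebuild it according to any other path from $p_0$ to $p_k$, moving the subtree on prefix $p_0$ as a whole. The other leaves of prefix $p_k$ then have depth at most $m+s$. If the number of links changes by one, Lemma 5 gives the required depth bound for the remaining owned leaves.

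(a) Here $z(U)\ge m$ and $k>\Delta$. Apply Lemma 6 to the coarse path and $P$.

(b) We may assume that the coarse path is not crowded. Since $\operatorname{len}(V)\le n2^{-m}$, at most $K\nu$ of its vertices have $\operatorname{len}(j)>2^{-m}$. It has more vertices than this, so $z(U)\ge m$ and $P$ exists. At most $K$ vertices precede $p_0$, since $\operatorname{len}(p_0)<2\operatorname{len}(U)$. Thus at least $\Delta+1-K(\nu+1)\ge k+2$ vertices lie in $[p_0,p_k]$. Apply Lemma 6 to $P$ and this part of the coarse path. □

### Proximity

Put $B=2\gamma J+K(\Lambda+J)+1=O(\sqrt n\log^2n)$. The next lemma plays the role that proximity theorems play in convex integer programming [HS90].

**Lemma 8.** *There is an optimal tree with $|z(V)-y(V)|\le3B$ for all nodes $V$ of the skeleton.*

*Proof.* Let $\varphi=z-y$, and choose an optimal tree $T$ minimizing $\sum_V|\varphi(V)|$. Assume that $|\varphi(V^*)|>3B$ for some $V^*$. As $B>2\gamma J$, there is a number $\theta$ with the sign of $\varphi(V^*)$ such that $B<|\theta|<2B$ and $|\varphi(V)-\theta|\ge\gamma$ for all $V$.

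Call $V$ *far* if $\theta$ lies between $0$ and $\varphi(V)$. The root has $\varphi=0$ and is not far. Along an edge with exactly one far end, $\varphi$ changes by at least $2\gamma$. By Lemma 5, the upper end of such an edge is a stem, and the change equals $\delta-\Delta$. So condition (a) of Lemma 7 holds if $\varphi$ increases, and condition (b) holds if it decreases.

Let $V_0$ be the lowest ancestor of $V^*$ that is not far, and let $U_0$ be its child. We will shift a connected set $Z$ of nodes with top $U_0$ by one level.

*Case $\theta<0$.* Let $Z$ be the component of far nodes containing $U_0$. Perform a raising at every stem in $Z$ whose child is outside $Z$, and then a lowering at $V_0$. The raisings keep all depths in $V_0$ at least $m(V_0)$, so the subsequent scaling still produces dyadic intervals.

The new coarse solution is feasible, since $y$ decreases on $Z$ and is unchanged elsewhere. In the packing, only leaves owned by nodes $V\in Z\cup\{V_0\}$ change depth. All these nodes have $z(V)<L-B$. The new depths are at most $z(V)+\Lambda+1\le L$.

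*Case $\theta>0$.* Here $L\ge z(V^*)>y(V_0)+3B>z(V_0)+B$. Call a stem $V$ an *exit* if it satisfies (c), or if it satisfies (b) and $z(V)\le L-\Lambda$. Let $Z$ consist of the nodes reached by descending from $U_0$ and stopping at exits, which are included. Perform a lowering at every exit in $Z$, using (c) when it applies, and then a raising at $V_0$. This raising moves a whole subtree and so carries the repacked parts along.

The height limit is respected. The leaves owned by $V_0$, or by an exit where (b) was used, have depth at most $L$ by the bounds on $z$. No other leaf ends up deeper than it was in $T$.

We claim that $\varphi\ge1$ on $Z$. This is clear for far nodes. If $V\in Z$ is not far, let $V_1\in Z$ be its lowest far ancestor. Then $V_1$ satisfies (b) but is not an exit, so $z(V_1)>L-\Lambda\ge z(V)-\Lambda$. No stem from $V_1$ down to the parent of $V$ satisfies (c). Summing over these stems gives $y(V)-y(V_1)\le K(\Lambda+J)$. Hence
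$$\varphi(V)\ge\varphi(V_1)-K(\Lambda+J)\ge1 .$$
It follows that $y(V)+1\le z(V)\le L$ on $Z$. Since $y$ increases by one on $Z$ and is unchanged elsewhere, the new coarse solution is feasible.

In both cases the changes of depth add up, and so do the changes of cost. The sum of the two costs has thus not increased. The coarse solution was optimal, so the new packing is optimal too, and it has no gaps. Every valley of the skeleton therefore fills the image of its old region. Hence $z$ has moved one unit towards the original $y$ on $Z$, where $|\varphi|\ge1$, and is unchanged elsewhere. This contradicts the choice of $T$. □

*Proof of Theorem 1.* Rearrange the input, build the skeleton and solve the coarse problem. Give the leaves owned by $V$ the window $[y(V)-3B,\ y(V)+3B+\Lambda]\cap[0,L]$. By Lemmas 5 and 8, some optimal tree respects all windows. Lemma 3 finds optimal depths in time $O(n^{3/2}\log^3n)$. Finally, build the tree with these depths in the original order. □

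## 4 Lower Bounds

Both of our reductions start from the following problem.

> **Orthogonal Vectors, OV.** Given two sets of $N$ vectors in $\{0,1\}^\rho$, decide whether some vector of the first set is orthogonal to some vector of the second.

The Orthogonal Vectors Hypothesis (OVH) states that for every $\varepsilon>0$ there is a $c$ such that OV with $\rho=c\log N$ cannot be solved in time $O(N^{2-\varepsilon})$. It is ordinarily stated for the word RAM, where it follows from the Strong Exponential Time Hypothesis [Wil05]. Assuming it for the unit-cost model is formally stronger.

**Theorem 2.** *If OVH holds on the word RAM, then GAT cannot be solved there in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. This is true even if each $f_i$ is nondecreasing, convex, and given by at most two linear pieces with polynomially bounded integer coefficients.*

**Theorem 3.** *Let $0<\alpha\le1/2$ and $\varepsilon>0$. If OVH holds in the unit-cost model, then HAT with $L\le n^\alpha$ cannot be solved in that model in time $O(n^{1+\alpha-\varepsilon})$. The same statement holds for the word RAM when each weight is given as $a2^e+a'2^{e'}$ with $O(\log n)$-bit integers $a,e,a',e'$.*

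In both constructions, a leaf at depth $d$ costs $Mwd+g(d)$, where $w>0$ is its *primary weight* and $g$ is its *secondary cost*. A tree is *primary-optimal* if it is optimal for the primary weights without any height limit. The number $M$ will be so large that secondary costs only decide between primary-optimal trees.

An interval of leaves is *isolated* if its total primary weight is less than the primary weight of each of its neighbors.

**Lemma 9.** *In a primary-optimal tree, every isolated interval is the leaf set of a subtree.*

*Proof.* Otherwise the interval splits into at least two maximal subtrees. Let $S$ be one whose root is deepest. The sibling of $S$ contains no leaf of the interval, and hence contains a neighbor. Remove $S$, letting the sibling rise, and make $S$ the sibling of the adjacent maximal subtree. Only leaves of the interval sink, each by at most one level. The cost decreases, which is a contradiction. □

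### The Core

Let $a_0,\dots,a_{q-1}$ and $b_0,\dots,b_p$ be vectors in $\{0,1\}^\rho$, where $2\le p\le q=2^R$. We may assume that all $b_h$ have the same number of ones, by appending to each its complement and appending zeros to the $a_k$. We may also assume that $\rho$ is a power of two. We construct a sequence of leaves whose optimal cost tests a different vector $b_h$ at each depth.

**Lemma 10.** *In time near-linear in its length, one can construct a sequence of $\Theta(q(\rho+R))$ leaves, the core, with the following properties.*

*(i) There are $O(p(\rho+R))$ marked leaves. Each has two unmarked neighbors of greater primary weight, and a secondary cost of the form $\Omega|d-d_0|$ with $\Omega>0$. All other secondary costs are proportional to $d$. Primary weights are multiples of $1/8$, the other coefficients are integers, and all are polynomially bounded in $q\rho$.*

*(ii) Its primary-optimal trees have a known primary cost and height at most $D+1$, where $D=O(\log(q\rho))$.*

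*(iii) For a known convex quadratic polynomial $G$ with integer coefficients and for $0\le h\le p$, the least secondary cost of a primary-optimal tree rooted at depth $p+h$ is*
$$G(p+h)+2\min_k\langle a_k,b_h\rangle .$$

*Proof.* The number $D$ is fixed below. A leaf that lies $d$ levels below the root of the core has *size* $2^{D-d}$, and we measure positions in the same unit. The sizes sum to $2^D$. Minimizing the primary cost is therefore the same as minimizing the sum of the terms $wd+2^{D-d}$.

*Pieces.* For a power of two $\sigma$, we use three kinds of pieces.

- A *$\sigma$-post* is a leaf of primary weight $3\sigma/4$ and secondary cost zero. Its term is minimized only at size $\sigma$.
- A *$\sigma$-cell* is a leaf of primary weight $\sigma$. Its term is minimized exactly at the sizes $\sigma$ (*small*) and $2\sigma$ (*large*).
- A *$\sigma$-switch* consists of a leaf of primary weight $5\sigma/8$ and a marked leaf of primary weight $3\sigma/8$. It always stands between two $\sigma$-posts, so it is a valley. By Lemma 4, its leaves have equal depth in a primary-optimal tree. Subject to this, their joint term is minimized exactly at total size $\sigma$ (*small*) and $2\sigma$ (*large*).

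Call a tree *regular* if every piece takes one of these forms. We will see that regular trees exist. They are then exactly the primary-optimal trees, which gives (ii).

*Rows.* Put $P=4p+2$, $Q=2q+4p+2$ and $H=4\rho$. A *row of scale $\sigma$* starts with one or more $\sigma$-posts. These are followed by $P$ $\sigma$-switches, each with a $\sigma$-post after it, and then by $2Q$ $\sigma$-cells. If $Q+1+t$ of its cells and switches are large, its size is $\sigma(Y+t)$. Here $Y$ is a constant that we can increase by adding initial posts.

Each row comes with two functions, $\beta:\{0,\dots,p\}\to\{-1,0,1\}$ and $\pi:\mathbb Z\to\{0,1\}$, where $\pi$ vanishes on even numbers. The function $\psi(x)=H\sigma x^2+\pi(x)$ is convex, and $\psi(-Q)=\psi(Q)$.

The $i$th cell from the right has secondary cost $(\psi(i-1-Q)-\psi(i-Q))\,d$. These coefficients are nonincreasing in $i$ and sum to zero. If $Q+x$ cells are large, the cells therefore cost at least $\psi(x)-\psi(Q)$, at any depth of the root. Equality holds when the large cells are the rightmost ones.

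Let $s(h)=4h+1+\beta(h)$, an increasing function with values in $[0,P]$. Let $h_i$ be the least $h$ with $s(h)\ge i$, or $p+1$ if there is none. The marked leaf of switch $i$ has secondary cost $\Omega|d-d_0|$ with $\Omega=H\sigma(2Q+P+1)$. Here $d_0$ is its depth when the switch is large and the root has depth $p+h_i$.

At root depth $p+h$, switch $i$ costs $\Omega|h-h_i|$ if it is large and $\Omega|h+1-h_i|$ if it is small. So exactly $s(h)$ switches prefer to be large, and each deviation from a preferred size costs $\Omega$. The total cost $\chi(h)$ of the preferred sizes satisfies
$$\chi(h+1)-\chi(h)=\Omega\,\big(s(h)+s(h+1)-P\big).\tag{3}$$

Given $t$, put $x=t-4h-\beta(h)$. If no switch deviates, then $Q+x$ cells are large, and the row costs at least
$$\chi(h)-\psi(Q)+H\sigma x^2+\pi(x),\tag{4}$$
with equality when the large cells are rightmost. If $u\ge1$ switches deviate, then $Q+x'$ cells are large for some $x'$ with $|x'-x|\le u$, and so $|x^2-x'^2|\le u(2Q+P)$. By the choice of $\Omega$, the bound (4) then holds with $H$ in place of $\pi(x)$.

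*Assembly.* For every coordinate $r$, take two *main rows* of scale 1, one with $\beta(h)=b_h[r]$ and one with $\beta(h)=-b_h[r]$. Both have
$$\pi(4k+1)=\pi(4k+3)=a_{k\bmod q}[r]\qquad(k\in\mathbb Z).$$
The core starts with these $2\rho$ rows, separated by 2-posts. Put $\sigma_j=2\rho\cdot2^j$ and $\mu_j=2^{j+2}\sigma_j$. For $j=0,\dots,R-1$, append a $\mu_j$-post, called *divider $j$*, and then a *side row* of scale $\sigma_j$ with $\beta=\pi=0$. The scales of the rows before divider $j$ sum to $\sigma_j$.

Let $E_j$ be the total size before divider $j$ when all rows have $t=0$, and let $E_R$ be the size of the whole core in that case. Working from left to right, we add initial posts so that

- $Y$ is even in each main row,
- $E_j\equiv\mu_j/2\pmod{\mu_j}$ for all $j<R$, and
- $E_R$ is a power of two, which defines $2^D$.

This is possible because $E_0$ can be adjusted in steps of 2, and $E_{j+1}$ is a multiple of $\sigma_j$ that can be adjusted in steps of $\sigma_j$. Side row $j$ needs $O(q)$ extra posts, since $\mu_{j+1}$ and $E_{j+1}$ are $O(q\sigma_j)$. The main rows need $O(\rho)$ in total. This gives the stated length and (i).

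*The cost of a regular tree.* In a regular tree, each main row begins and ends at an even position, so its $t$ is even. Let $u_j$ be the sum of $\sigma t$ over the main rows and the first $j$ side rows, divided by $\sigma_j$. The total size is $2^D$, so $u_R=0$. Divider $j$ starts at $E_j+\sigma_ju_j$, which must be a multiple of $\mu_j$. Hence $u_j$ is an odd multiple of $2^{j+1}$ for $j<R$. In particular,
$$u_0\equiv2\pmod4,\qquad|u_j-u_{j+1}|\ge2^{j+1}.$$

Side row $j$ has $t=2u_{j+1}-u_j$, and so $\sigma_ju_j^2+\sigma_jt^2=\sigma_{j+1}u_{j+1}^2+\sigma_{j+1}(u_j-u_{j+1})^2$. The values $\beta(h)$ sum to zero. Therefore
$$\sum_{\text{rows}}\sigma x^2=16\sigma_Rh^2+\sum_{\text{main rows}}\big(t-u_0-\beta(h)\big)^2+\sum_{j<R}\sigma_{j+1}(u_j-u_{j+1})^2 .\tag{5}$$
Since $t-u_0$ is even, the term of a main row is at least $\beta(h)^2$. The two sums on the right are thus at least
$$\sum_{\text{main rows}}\beta(h)^2+\sum_{j<R}\sigma_{j+1}4^{j+1}=:\Gamma,$$
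which does not depend on $h$. Define
$$G(p+h)=H(16\sigma_Rh^2+\Gamma)+\sum_{\text{rows}}\big(\chi(h)-\psi(Q)\big).$$
When (3) is summed over the rows, the values of $\beta$ cancel. So $G$ is a convex quadratic polynomial with integer coefficients.

If a switch deviates, or if the two sums in (5) exceed $\Gamma$, then the secondary cost is at least $G(p+h)+H>G(p+h)+2\rho$. Otherwise write $u_0-4h=4k+2$. The main rows with $\beta(h)=0$ have $x=4k+2$, and the others have $x=4k+2\pm1$. The terms $\pi(x)$ then sum to $2\langle a_{k\bmod q},b_h\rangle$. This proves the lower bound in (iii).

*Attaining the bound.* Starting from $u_R=0$, choose $u_j=u_{j+1}\pm2^{j+1}$. The $q$ choices of signs produce all values $u_0\equiv2\pmod4$ in $(-2q,2q)$, and hence all residues $k\bmod q$. Put $t=u_0$ in the main rows and $t=2u_{j+1}-u_j$ in side row $j$. Then $|x|\le Q$ in every row. Give the switches their preferred sizes and make the rightmost $Q+x$ cells large.

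Every divider and every separating 2-post now starts at a multiple of its size. Every row begins and ends at a multiple of twice its scale, so its large cells are aligned. Its other leaves have size at most the scale and are aligned as well. We obtain a regular tree of secondary cost $G(p+h)+2\langle a_{k\bmod q},b_h\rangle$. □

### Cost Functions with Two Linear Pieces

*Proof of Theorem 2.* Build the core for a whole OV instance, repeating vectors so that $p=q=\Theta(N)$. A polynomially bounded multiple $M$ of 8 suffices to make all cost functions nondecreasing and to give priority to the primary cost. For $p\le d\le2p$, the optimal cost of the core rooted at depth $d$ is then $\Phi(d)+2\min_k\langle a_k,b_{d-p}\rangle$, where $\Phi$ is known.

Place $2p+1$ *guards* to the left of the core. Guard $i$ has deadline $\min\{i,2p\}$. It costs nothing up to that depth and $A_i$ for each further level. Choose an integer $A>2\max_d|\Phi(d)|+2\rho$. Put $A_{d-1}=A-\Phi(d)$ for $p\le d\le2p$, and $A_i=2A$ for the other guards.

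At their deadlines the guards would cover $[0,1)$, so some guard is late. In a tree of cost at most $A+2\rho$, exactly one guard is late, by exactly one level, and its number is $d-1$ for some $p\le d\le2p$. The guards then cover length at least $1-2^{-d}$, so the core lies within the rightmost dyadic interval of depth $d$. Conversely, placing guard $d-1$ at depth $d$ and all other guards at their deadlines leaves exactly this interval to the core.

The optimum is therefore $A+2\min_{k,h}\langle a_k,b_h\rangle$, which decides OV. For $\rho=O(\log N)$ we have $n=O(N\log N)$, and the theorem follows. □

### Simulating Convex Costs by a Height Limit

In HAT all secondary costs must be proportional to depth. We call the coefficient the *secondary weight*. It may be negative, since $M$ is large.

For sequences $S,S'$ of equal total primary weight $W$, let $S\diamond S'$ consist of $S$, a *middle leaf* of primary weight $2W$, and $S'$. If $S\diamond S'$ is isolated, then so are $S$ and $S'$. By Lemma 9, all three sequences are then subtrees of every primary-optimal tree. Relative to the root of $S\diamond S'$, the middle leaf has depth 2, and $S,S'$ have depths $(2,1)$ or $(1,2)$. The two shapes have the same primary cost.

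**Lemma 11.** *Let $L=2\tau+1$ with $\tau\ge1$, let $W>0$, and let $g$ be convex on $\{0,\dots,\tau\}$. There is a sequence of $2\tau+2$ leaves of total primary weight $W$, called a spring, with the following property. For $0\le d\le\tau$, it has primary-optimal trees that respect the limit $L$ when rooted at depth $d$, and their least secondary cost is $g(d)$ plus a constant.*

*Proof.* Put $\lambda=g(1)-g(0)$ and $\lambda_j=g(j)-g(j-1)-\lambda$, so that $0=\lambda_1\le\dots\le\lambda_\tau$. Let $S_0$ consist of two leaves of primary weight $W4^{-\tau}/2$ and secondary weight zero. For $j=1,\dots,\tau$, let $S_j=S_{j-1}\diamond v_j$, where $v_j$ is a single leaf. Give $v_j$ the secondary weight $\lambda_j$, and give the middle leaf the secondary weight $-\lambda_j$. Finally, add $\lambda$ to the secondary weight of the last middle leaf. The spring is $S_\tau$.

Call step $j$ *short* if $S_{j-1}$ has depth 1 in $S_j$. A short step costs $\lambda_j$ more than the other shape. The height of the spring is $2\tau+1$ minus the number of short steps, so at root depth $d$ at least $d$ steps must be short. The cheapest choice costs $\lambda d+\lambda_1+\dots+\lambda_d=g(d)-g(0)$, plus a constant. □

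*Proof of Theorem 3.* Take the core of Lemma 10, and put $\tau=2p+D+1$ and $L=2\tau+1$. Replace every marked leaf by a spring with the same primary weight and secondary cost function. Call the result $X_0$. Define
$$G_0=G,\qquad G_j(d)=G_{j-1}(d+1)+G_{j-1}(d+2).$$
Since $G$ is quadratic, $G_j(d)$ equals $2^jG(d+3j/2)$ up to a constant, and it is convex. For $j=1,\dots,p$, let $X_j=X_{j-1}\diamond Y_j$. Here $Y_j$ is a spring with the primary weight of $X_{j-1}$ and the cost function $G_{j-1}$, and the middle leaf has secondary weight zero. Our HAT instance is $X_p$.

All the $X_j$ and all springs are isolated. A primary-optimal tree is therefore given by a primary-optimal tree for the core, with its springs contracted, and an arbitrary choice of shape at each $\diamond$. The root of $X_j$ has a depth between $p-j$ and $2(p-j)$. The roots of all springs, and all leaves outside springs, have depth at most $\tau$. So Lemma 11 applies, and some primary-optimal tree respects the limit.

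We claim that if $X_j$ is rooted at such a depth $d$, its least secondary cost is, up to a constant,
$$G_j(d)+2\min\{\langle a_k,b_h\rangle:\ 0\le k<q,\ \ d+j\le p+h\le d+2j\}.$$
For $j=0$ this follows from Lemmas 10 and 11. For $j>0$, one of $X_{j-1}$ and $Y_j$ is rooted at depth $d+1$ and the other at depth $d+2$. In both shapes the terms $G_{j-1}$ add up to $G_j(d)$, and taking the better shape gives the claim.

Consequently, an optimal tree for $X_p$ places the core at a depth $p+h$ for which $\min_k\langle a_k,b_h\rangle$ is least. We read off $h$ and test $b_h$ against all $a_k$. This decides whether any of $b_0,\dots,b_p$ has an orthogonal partner.

The primary weights are multiples of $4^{-\tau}/16$, and all secondary costs are $2^{O(\tau)}$ in absolute value. A power of two $M=2^{O(\tau)}$ therefore makes all weights positive integers and gives priority to the primary cost. Every primary and secondary weight is an $O(\log n)$-bit integer times a power of two, so the weights have the stated form. In the unit-cost model, each weight is generated by $O(\log n)$ additions and subtractions from a table of powers of two.

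Now consider an OV instance with $\rho=O(\log N)$. Use its first set as the vectors $a_k$, with $N\le q<2N$. Put $p=\lceil N^\alpha\rceil$, and split the second set into $O(N^{1-\alpha})$ groups of $p+1$ vectors, repeating vectors as needed. Since $\alpha\le1/2$, we have $p\tau=O(N)$. Each group therefore gives a HAT instance with $n=\Theta(N\log N)$ leaves and $L=O(N^\alpha)$, so $L\le n^\alpha$ for large $N$.

An algorithm with runtime $O(n^{1+\alpha-\varepsilon})$ would solve OV in time $N^{2-\min\{\alpha,\varepsilon\}}(\log N)^{O(1)}$, including the construction of the instances. This holds for every constant $c$ with $\rho=c\log N$, contradicting OVH in the respective model. □
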